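# Differentially Private Minimum Spanning Tree and Distance Release Beyond Euclidean Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When privacy hides the movement of one point by distance $\rho$, Euclidean graphs admit a $(1+\eta)$-approximate minimum spanning tree (MST) with polylogarithmic additive error per edge, whereas general graphs force error about $\sqrt n$ (Zou et al., 2026). The Euclidean algorithm rests on dimension reduction. We show that the deciding property is instead the fat-shattering dimension $D$ of the distance functions. Under concentrated differential privacy, every metric space admits a $(1+\eta)$-approximate MST with error about $\rho\sqrt D/\varepsilon$ per edge, and the square root is necessary in every normed space. Moreover, finite $D$ suffices to release *all* pairwise distances.

This yields a dichotomy for normed spaces. Either all distances can be released with factor $1+\eta$ and additive error $n^{o(1)}\rho/\varepsilon$ for every $\eta$, or for some $\eta$ even the MST requires error $\Omega(\sqrt n\rho/\varepsilon)$ per edge. Every $L_p$ with $p<\infty$ is of the first kind, although its distances cannot be sketched when $p>2$. The release theorem also covers arbitrary similarity functions.

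## 1 INTRODUCTION

Clustering pipelines usually begin by turning embeddings into a weighted graph. The weights may come from a norm, a kernel or a learned model, and the embeddings often describe individuals. Zou et al. (2026) studied such graphs when each embedding is confidential up to a distance $\rho$. For Euclidean weights they obtained a $(1+\eta)$-approximate MST with additive error $\tilde O(\rho/(\varepsilon\eta^2))$ per edge, in any dimension. For arbitrary weights, under the analogous privacy notion, they proved that the purely additive error per edge is $\Omega(\rho\sqrt n/\varepsilon)$.

These are two extreme cases. Which geometries behave like the first? Is a Johnson–Lindenstrauss transform needed? Is there anything in between? We answer these questions under the following privacy notion.

**Definition 1.** *Let $(U,d)$ be a public metric space. Datasets $X,X'\in U^n$ are* neighboring *if one is obtained from the other by moving a single point a distance of at most $\rho$. A mechanism has* privacy cost *$\mu$ if, for every $\theta>1$, the Rényi divergence of order $\theta$ between its outputs on neighbors is at most $\theta\mu$. It is* $\varepsilon$-CDP *if it has cost $\varepsilon^2/2$.*

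This is concentrated privacy (Bun and Steinke, 2016) with the $\rho$-dist adjacency of Epasto et al. (2023). It is implied by pure $\varepsilon$-DP, and it implies $(\varepsilon^2/2+\varepsilon\sqrt{2\ln(1/\delta)},\delta)$-DP for every $\delta>0$.

### 1.1 Related Works

Sealfon (2016) introduced the private MST problem. When every weight may change, the optimal total error is $\tilde\Theta(n^{1.5})$ (Pagh et al., 2025). For Euclidean data, Kenthapadi et al. (2012), Stausholm (2021) and Zou et al. (2026) add noise to random projections, and Hu et al. (2026) study matchings. Huang and Roth (2014) allow general metrics, but release average distances to the dataset rather than individual edges.

The projection method has a known limit. Norms with constant-size sketches essentially embed into $L_p$ for some $p\le2$ (Andoni et al., 2015), and $\ell_p^k$ with $p>2$ needs sketches of size $k^{\Omega(1)}$ (Bar-Yossef et al., 2004).

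We build on several earlier ideas.

- Passing the task of prediction from old points to new ones, in generations, comes from private everlasting prediction (Naor et al., 2023). That work predicts one concept on average over i.i.d. queries. Here each point is both a concept and a query to $n$ other concepts, and every answer must be accurate.
- We obtain worst-case accuracy by boosting, as in Dwork et al. (2010).
- Our sampler is a sparse vector technique with individual charging (Kaplan et al., 2021; Cohen and Lyu, 2023). It is related to the Gaussian and Gumbel variants (Zhu and Wang, 2020; Durfee, 2023).
- Our predictors adapt the random-playout forecaster of Cesa-Bianchi and Shamir (2011). Poisson perturbations appear in Haghtalab et al. (2022).

### 1.2 Problem Setting

**Geometric graphs.** The input is $X=(x_1,\dots,x_n)\in U^n$, with $n\ge 2$. As in Zou et al. (2026), a connected edge set $E$ is public, and edge $ij$ has weight $d(x_i,x_j)$. We write $\mathrm{OPT}$ for the MST weight.

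**Similarities.** A *similarity of sensitivity $\kappa$* is a symmetric function $f:U\times U\to[-1,1]$ with $|f(u,v)-f(u',v)|\le\kappa$ whenever $d(u,u')\le\rho$.

**Definition 2.** *The fat-shattering dimension $\mathrm{fat}_\gamma(f)$ is the supremum of all $k$ for which there are points $v_1,\dots,v_k$ and numbers $t_1,\dots,t_k$ with the following property. For each $\xi\in\{\pm1\}^k$, some $u\in U$ satisfies $\xi_i(f(u,v_i)-t_i)\ge\gamma$ for all $i$.*

*The dimension $D_\gamma=D_\gamma(U)$ is defined likewise, with a common scale $r>0$, thresholds $t_i\in[0,r]$, and the condition $\xi_i(d(u,v_i)-t_i)\ge\gamma r$.*

Throughout, $\beta\le1/2$ is a failure probability and $0<\eta\le1$. The letter $c$ denotes a small absolute constant that may differ between statements. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\beta$, $1/\eta$ and the shattering dimension.

### 1.3 Our Results

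We first bound the error of the MST from both sides.

**Theorem 3** (Informal version of Theorems 13 and 14)**.** *In every metric space, an $\varepsilon$-CDP algorithm finds a tree of weight at most*
$$(1+\eta)\mathrm{OPT}+\tilde O_\eta\Big(\frac{n\rho}{\varepsilon}\sqrt{1+D_{c\eta/\log n}}\Big).$$
*In every normed space, the additive term must be $\Omega_\eta\big(\frac{n\rho}{\varepsilon}\sqrt{\min(D_{48\eta},n)}\big)$ on some edge set.*

Our main result concerns the entire graph.

**Theorem 4** (Informal version of Theorems 10 and 11)**.** *For every constant $L$, all pairwise distances can be released under $\varepsilon$-CDP with factor $1\pm\eta$ and additive error*
$$\tilde O_{\eta,L}\Big(\frac{\rho}{\varepsilon}\,n^{1/(2L)}\big(1+D_{c\eta/2^L}\big)^2\Big).$$
*An analogous bound holds for every similarity function.*

Together these rule out intermediate behavior.

**Theorem 5** (Dichotomy)**.** *Fix $\varepsilon>0$ and $\beta\le1/10$. Each normed space $U$ satisfies exactly one of the following under $\varepsilon$-CDP.*

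1. *$D_\gamma<\infty$ for all $\gamma>0$. For every $\eta$, all distances can then be released with factor $1\pm\eta$ and additive error $n^{o(1)}\rho/\varepsilon$.*
2. *$D_\gamma=\infty$ for some $\gamma>0$. For all small enough $\eta$, the optimal worst-case additive error of a $(1+\eta)$-approximate MST is then $\tilde\Theta(n^{1.5}\rho/\varepsilon)$.*

Appendix D shows that $D_\gamma(L_p)\le\mathrm{poly}_p(1/\gamma)$ for $1\le p<\infty$. In every such $L_p$, the MST therefore has polylogarithmic error per edge, and all distances have error $2^{O_p(\sqrt{\log n})}$ for fixed $\rho,\varepsilon,\eta$. For $p>2$, we know of no earlier bound for these problems that avoids a polynomial in $n$ or in the dimension. The space $\ell_\infty$ is of the second kind.

For general similarities, Theorem 4 cannot be obtained by randomizing each point separately, and it fails under pure DP (Appendix B).

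The results have limits. They are information-theoretic, since the algorithms evaluate suprema over $U$. They do not improve the Euclidean bounds. We do not know whether the factors $n^{1/(2L)}$ and $D^2$ in Theorem 4 are needed. The lower bound uses a sparse edge set, and we do not claim it for $(\varepsilon,\delta)$-DP.

## 2 PRIVATE DISTANCES AND MST IN GEOMETRIC GRAPHS

A point cannot afford to answer for all of its $n$ edges, so we let other points answer for it. We sample some of its edges and use their other endpoints to predict the rest of its row in the similarity matrix. Averaging many such predictors makes each endpoint's influence small. That pays for a larger sample, which gives predictors of still smaller influence. Sections 2.1 and 2.2 supply the sampler and the predictors. Proofs are in Appendix C.

Fix a similarity $f$ of sensitivity $\kappa$ and a number $\gamma\in(0,1/2]$. By Appendix A, there is an integer $m$ with $\gamma^{-2}\le m=O\big((1+\mathrm{fat}_{c\gamma}(f))\gamma^{-2}\log(2/\gamma)\big)$ such that, for independent uniform signs $\xi_t$,
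$$\mathbb E\sup_{u\in U}\sum_{t=1}^k\xi_tf(u,v_t)\le\gamma(k+m)\qquad\text{for all }k\text{ and }v_1,\dots,v_k\in U.\tag{1}$$
For a large constant $c_1$, set
$$\ell=\lceil c_1\log(nm/\beta)\rceil,\qquad M=m+\ell,\qquad \sigma=\frac{\gamma}{6\sqrt\ell},$$
$$T=\lceil\ell/\gamma^2\rceil,\qquad I=\lceil\log_2(2n^4M)+6\gamma T\rceil,\qquad K=32TI\ell^2.$$
The notation $O^*$ hides polynomials in $\ell$ and $1/\gamma$. "With high probability" (w.h.p.) means with probability $1-e^{-\Omega(\ell)}$. Union bounds over $\mathrm{poly}(n,\ell,1/\gamma)$ such events cost at most $\beta$.

### 2.1 Warm up I: Sampling edges while paying only for those sampled

We work in a rectangle $R\times C$ of rows and columns, where $R,C\subseteq[n]$. A *signed pair* is $q=(i,j,s)\in R\times C\times\{\pm1\}$, and $-q=(i,j,-s)$. A *cell* is the set of signed pairs belonging to one row, one column or one pair $(i,j)$.

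Functions $g_q(X)$ have *influence* $(a,b)$ if moving $x_z$ by at most $\rho$ changes each $g_{ijs}$ by at most $a_i(z)+b_j(z)$. Here $a(z)$ and $b(z)$ are public nonnegative vectors, which we measure in the Euclidean norm.

**Algorithm 1: Sample**

*Input:* a public set of signed pairs, rates $\tau_qe^{g_q(X)}$ with public $\tau_q>0$, and public positive integer caps on cells.

1. Draw secret independent shifts $\zeta_i,\zeta'_j\sim\mathcal N(0,\sigma^2)$ for the rows and columns.
2. Visit the signed pairs in a fixed order. For $q=(i,j,s)$, run a Poisson process of rate $\tau_qe^{g_q(X)+\zeta_i+\zeta'_j}$ for one unit of time. Stop it as soon as the total number of arrivals in a cell containing $q$ has reached that cell's cap.
3. Publish the number of arrivals for each $q$.

To *reveal* a pair $(i,j)$ using $g$ means to publish $g_{ij+}(X)+\mathcal N(0,\sigma^2)$.

**Lemma 6.** *With row cap $P$ and column cap $P'$, Algorithm 1 has privacy cost*
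$$O\Big(\sigma^{-2}\max_z\big(P\|a(z)\|^2+P'\|b(z)\|^2\big)\Big).$$
*The same bound holds for revealing a public set with at most $P$ pairs per row and $P'$ per column.*

### 2.2 Warm up II: Predictors that move little when their examples move

A maximizer can jump when its examples move slightly, but the maximum value cannot. We therefore predict with differences of maximum values.

Let $J$ be a finite set with a negation $q\mapsto-q$. Let $\varphi_q:U\to[-1,1]$, for $q\in J$, satisfy
$$\mathbb E\sup_u\sum_{t=1}^k\varphi_{\xi_tq_t}(u)\le\gamma(k+m)\qquad\text{for all }k\text{ and }q_1,\dots,q_k\in J.\tag{2}$$
For a multiset $S$, put $\Phi(S)=\sup_u\sum_{q\in S}\varphi_q(u)$. Given weights $\nu_q\ge0$ of total $|\nu|$, take independent $\mathrm{Poisson}(2\nu_q)$ numbers of copies of each $q$. Draw $\theta$ uniformly from $[0,1]$ and process the copies independently in one of two ways.

- A *row sample* keeps a copy with probability $1/2$, negates it with probability $\theta/2$, and drops it otherwise.
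- A *column sample* keeps a copy with probability $(1+\theta)/2$ and negates it otherwise.

**Lemma 7.** *For a row sample $S$, let $\pi_q=\Phi(S)-\Phi(S+\{-q\})$. For a column sample $S$, let $\pi_q=\frac12\big(\Phi(S+\{q\})-\Phi(S+\{-q\})\big)$. In both cases $|\pi_q|\le1$ and*
$$\sum_q\nu_q\,\mathbb E\pi_q\ \ge\ \sup_u\sum_q\nu_q\varphi_q(u)-\gamma(2|\nu|+m).$$

### 2.3 Replacing points by predictors

We maintain a public set of *live* pairs in $R\times C$. Both signs of a pair live and die together. To *discard* a row or column is to kill all of its pairs. Write $A_{ijs}=s\,f(x_i,x_j)$.

**Definition 8.** *An* oracle *is a publicly described family of functions $G_q:U^n\to[-1,1]$, for live $q$, with influence $(a,b)$. Its values are not public. Its* load *at quota $Q$ is*
$$\Lambda_Q(G)=\max_z\Big[Q\|a(z)\|^2+\Big(1+\frac{Q|R|}{|C|}\Big)\|b(z)\|^2\Big].$$
*On the actual dataset, $G$ is* $\Delta$-accurate *if $G_q\ge A_q-\Delta$ for all live $q$. It is* realizable *if, for every row $i$ and all nonnegative weights $w$ on its live signed pairs,*
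$$\sum_{j,s}w_{js}G_{ijs}\le\sup_u\sum_{j,s}w_{js}\,s\,f(u,x_j).$$

Any oracle with $G\le A$ is realizable. Realizability implies $G_q+G_{-q}\le0$. Hence a realizable, $\Delta$-accurate oracle satisfies
$$|G_{ij+}-f(x_i,x_j)|\le\Delta.\tag{3}$$

The next routine finds sampling rates that give each row about $Q$ arrivals. It removes the pairs and columns that would receive too many.

**Algorithm 2: Calibrate rows**

*Input:* a quota $Q$, weights $w_q(X)\in[e^{-2\gamma T},e^{2\gamma T}]$, and an oracle $G$.

1. Give each row the threshold $Q$, each column the threshold $K(\ell+\lceil Q|R|/|C|\rceil)$, and each pair the threshold $\ell$. Each cap is 16 times the threshold. Set every $\tau_i=e^{-2\gamma T}/(2n^2)$.
2. Repeat $I$ times:
   - Run Algorithm 1 on the live signed pairs, with rates $\tau_iw_{ijs}$. Call a cell *busy* if its count is at least its threshold.
   - Reveal the busy pairs using $G$ and kill them. Discard the busy columns. Double $\tau_i$ for each row that is not busy.

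Calibrating columns is the same with the two sides exchanged.

**Algorithm 3: One generation**

*Input:* an oracle $G$, an integer $1\le N\le n^2$, and a mode, *one-sided* or *two-sided*. Put $Q=NM$.

For $t=1,\dots,T$:

1. Let $w_q=\exp\big(\gamma\sum_{t'<t}(G_q-h^{t'}_q)\big)$.
2. Calibrate the rows with quota $Q$. In two-sided mode, then calibrate the columns with quota $M$.
3. Run Algorithm 1 with the final rates and caps of the row calibration. Split the arrivals of row $i$ independently and uniformly into $N$ groups, and turn these into row samples $S_{i1},\dots,S_{iN}$. For $u,v\in U$, define
$$F_{ik}(u)=\sum_{(i,j,s)\in S_{ik}}s\,f(u,x_j),\qquad \psi_{is}(v)=\frac1N\sum_{k=1}^N\Big[\sup_uF_{ik}(u)-\sup_u\big(F_{ik}(u)-s\,f(u,v)\big)\Big].$$
4. In one-sided mode, set $h^t_{ijs}=\psi_{is}(x_j)$.
5. In two-sided mode, run Algorithm 1 with the final rates and caps of the column calibration. Turn the arrivals of column $j$ into one column sample $S'_j$. With $F'_j=\sum_{(i,j,s)\in S'_j}\psi_{is}$, set
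$$h^t_{ijs}=\tfrac12\Big[\sup_v\big(F'_j(v)+\psi_{is}(v)\big)-\sup_v\big(F'_j(v)+\psi_{i,-s}(v)\big)\Big].$$

*Output:* the oracle $H=\frac1T\sum_th^t$.

Step 3 removes the direct dependence of entry $(i,j)$ on $x_i$, and step 5 removes its direct dependence on $x_j$. Step 5 is possible because $\psi_{is}$ lies below an average of functions $s\,f(u,\cdot)$ on *all* of $U$, so the row predictors themselves satisfy (2).

**Lemma 9.** *In two-sided mode, assume $|R|\le|C|\le N|R|$. Algorithm 3 has the following properties, of which the first three hold for every outcome.*

1. *It discards at most a $1/(2\ell^2)$ fraction of each side. Every pair it kills is revealed or lies in a discarded row or column.*
2. *$\Lambda_Q(H)\le\Lambda^*$, where $\Lambda^*=O^*\big(\kappa^2M(1+Q|R|/|C|)\big)$ in one-sided mode and $\Lambda^*=O^*(\kappa^2M^4)$ in two-sided mode. The privacy cost is $O^*(\Lambda_Q(G)+\Lambda^*)$.*
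3. *$H_q+H_{-q}\le0$. In one-sided mode, $H$ is realizable.*
4. *If $G$ is realizable, then w.h.p. $H_q\ge G_q-30\gamma$ for all $q$ that remain live.*

### 2.4 Releasing the whole graph

For $|R|\le|C|$, a suitable choice of mode bounds $\Lambda^*$ independently of the quota. We can therefore multiply the quota by about $n^{1/L}$ in each generation, until it covers the whole matrix.

**Theorem 10.** *Let $f$ be a similarity of sensitivity $\kappa$, let $0<\gamma\le1/2$, and let $1\le L\le\log_2n$ be an integer. There is a mechanism of privacy cost*
$$O^*\big(\kappa^2n^{1/L}(1+\mathrm{fat}_{c\gamma}(f))^4\big)$$
*that, with probability at least $1-\beta$, estimates every $f(x_i,x_j)$ within $60\cdot2^L\gamma$.*

**Theorem 11.** *For every metric space and every such $L$, there is an $\varepsilon$-CDP mechanism whose output satisfies, with probability at least $1-\beta$,*
$$|\hat d_{ij}-d(x_i,x_j)|\le\eta\,d(x_i,x_j)+\alpha\quad\text{for all }i,j,\qquad \alpha=\tilde O\Big(\frac\rho\varepsilon\,n^{1/(2L)}\Big(\frac{2^L}{\eta}\Big)^{O(1)}\big(1+D_{c\eta/2^L}\big)^2\Big).$$

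### 2.5 Improved utility for the MST

A spanning tree has few edges, so one-sided generations suffice. They preserve realizability, so their errors add instead of doubling.

**Lemma 12.** *Given a public partition of $[n]$ into at least two clusters, an $\varepsilon$-CDP mechanism finds an edge of $E$ leaving each cluster. With probability at least $1-\beta$, each such edge weighs at most $1+\eta$ times the cheapest edge leaving its cluster, plus*
$$\alpha_{\rm MST}=\tilde O\Big(\frac{\rho}{\varepsilon\eta^{3/2}}\sqrt{1+D_{c\eta/\log n}}\Big).$$

**Theorem 13.** *For every metric space and every connected $E$, an $\varepsilon$-CDP mechanism returns a spanning tree whose weight is at most $(1+\eta)\mathrm{OPT}+\tilde O(n\alpha_{\rm MST})$ with probability at least $1-\beta$.*

## 3 LOWER BOUND FOR NORMED SPACES

**Theorem 14.** *Let $U$ be a normed space and $0<\gamma\le1/2$. Put $k=\min(D_\gamma,\lfloor\gamma n/2\rfloor)$, and assume $k\ge\max(2/\gamma,16\varepsilon^2)$. There is an edge set on which every $\varepsilon$-CDP algorithm, for some dataset and with probability at least $1/7$, returns a tree of weight at least*
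$$(1+\gamma/48)\,\mathrm{OPT}+\Omega\big(\gamma^2n\rho\sqrt k/\varepsilon\big).$$

Like the hard graphs of Zou et al. (2026), ours is built around hubs. We pair up shattered points, join the two points of each pair by a path of short edges, and join both to a hub. A good tree omits the longer hub edge of most cycles, and so discloses $\Omega(k)$ bits about one point. The details are in Appendix C.7.

*Proof of Theorem 5.* If every $D_\gamma$ is finite, apply Theorem 11 with $L$ tending to infinity sufficiently slowly. Otherwise apply Theorem 14 with $k=\lfloor\gamma n/2\rfloor$. The matching upper bound follows by adding $\mathcal N(0,n\rho^2/\varepsilon^2)$ to every distance. The two conclusions exclude each other, because an MST of accurately released distances is an accurate tree. ∎

## 4 APPLICATIONS TO HIERARCHICAL CLUSTERING

Any clustering algorithm can be run on the output of Theorem 11 at no further privacy cost. We record two guarantees. Following Bateni et al. (2017), the cost of a clustering is the total weight of minimum Steiner trees of its clusters in the graph.

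**Corollary 15.** *In every metric space, each of the following is achievable under $\varepsilon$-CDP with probability at least $1-\beta$.*

1. *A dendrogram in which every pair with single-linkage height $y$ merges at height $(1\pm\eta)y\pm\alpha$, with $\alpha$ as in Theorem 11.*
2. *A first round of affinity clustering of cost at most $2(1+\eta)\,\mathrm{cost}(\mathcal C^*)+n\alpha_{\rm MST}$, where $\mathcal C^*$ is an optimal clustering without singletons.*

*Proof.* The single-linkage height is the minimum, over connecting paths, of the largest edge weight. It therefore inherits the bounds on $\hat d$. For the second part, apply Lemma 12 to singletons and take connected components. As in Bateni et al. (2017), each vertex meets an edge of its Steiner tree in $\mathcal C^*$. So the nearest-neighbor distances sum to at most $2\,\mathrm{cost}(\mathcal C^*)$. ∎

## References

Andoni, A., Krauthgamer, R., and Razenshteyn, I. (2015). Sketching and embedding are equivalent for norms. *STOC*.

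Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *JCSS*.

Bateni, M., et al. (2017). Affinity clustering: Hierarchical clustering at scale. *NeurIPS*.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.

Cesa-Bianchi, N. and Shamir, O. (2011). Efficient online learning via randomized rounding. *NeurIPS*.

Cohen, E. and Lyu, X. (2023). The target-charging technique for privacy analysis across interactive computations. *NeurIPS*.

Durfee, D. (2023). Unbounded differentially private quantile and maximum estimation. arXiv:2305.01177.

Dwork, C., Rothblum, G., and Vadhan, S. (2010). Boosting and differential privacy. *FOCS*.

Epasto, A., Mirrokni, V., Narayanan, S., and Zhong, P. (2023). k-means clustering with distance-based privacy. *NeurIPS*.

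Haghtalab, N., Han, Y., Shetty, A., and Yang, K. (2022). Oracle-efficient online learning for smoothed adversaries. *NeurIPS*.

Hu, H. B., Nguyen, D., and Rahimian, M. A. (2026). Matching under metric privacy. arXiv:2611.31208.

Huang, Z. and Roth, A. (2014). Exploiting metric structure for efficient private query release. *SODA*.

Kaplan, H., Mansour, Y., and Stemmer, U. (2021). The sparse vector technique, revisited. *COLT*.

Kenthapadi, K., Korolova, A., Mironov, I., and Mishra, N. (2012). Privacy via the Johnson–Lindenstrauss transform. arXiv:1204.2606.

Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152.

Naor, M., Nissim, K., Stemmer, U., and Yan, C. (2023). Private everlasting prediction. arXiv:2305.09579.

Pagh, R., Retschmeier, L., Wu, H., and Zhang, H. (2025). Optimal bounds for private minimum spanning trees via input perturbation. *Proc. ACM Management of Data*, 3(2).

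Sealfon, A. (2016). Shortest paths and distances with differential privacy. *PODS*.

Stausholm, N. M. (2021). Improved differentially private Euclidean distance approximation. *PODS*.

Zhu, Y. and Wang, Y.-X. (2020). Improving sparse vector technique with Rényi differential privacy. *NeurIPS*.

Zou, Z., Epasto, A., Das, R., and Fan, C. (2026). Differentially private minimum spanning tree and clustering in Euclidean graphs. *AISTATS*.

## A Preliminaries

**Lemma 16** (Bun and Steinke, 2016)**.** *Privacy costs add under adaptive composition and do not increase under post-processing. Gaussians with covariance $\sigma^2\mathrm{Id}$ and means differing by $v$ have Rényi divergence $\theta\|v\|^2/(2\sigma^2)$ of order $\theta$. For an $\varepsilon$-CDP mechanism and datasets $k$ neighboring steps apart, the KL divergence of the outputs is at most $k^2\varepsilon^2/2$.*

We also use a standard fact. The mutual information between input and output is at most the largest KL divergence from an output distribution to any fixed reference distribution.

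**Lemma 17** (Mendelson and Vershynin, 2003)**.** *For $0<t<1$ and any probability measure $\mu$, a class of $[-1,1]$-valued functions has a $t$-cover in $L_2(\mu)$ of size $(2/t)^{O(\mathrm{fat}_{ct})}$.*

To obtain (1), take a $\gamma/2$-cover for the empirical measure of $v_1,\dots,v_k$, and let $e^Y$ be its size. The maximal inequality for finite classes bounds the left side of (1) by $\gamma k/2+\sqrt{2kY}\le\gamma k+Y/\gamma$.

## B Hardness Under Pure and Local Privacy

**Proposition 18.** *For every $n$ there is a 1-Lipschitz similarity with $\mathrm{fat}_\gamma\le3$ for all $\gamma>0$ and the following property. Let $1/\rho$ be an integer. Releasing all similarities with error below $1/2$ and probability $2/3$ requires:*

- *$\varepsilon/\rho=\Omega(n^{1/2})$ under pure $\varepsilon$-DP;*
- *$\varepsilon/\rho=\Omega(n^{1/4})$ if each point publishes its own $\varepsilon$-CDP message, independently given public randomness.*

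By Theorem 10, $\varepsilon/\rho=n^{o(1)}$ suffices for a central $\varepsilon$-CDP mechanism.

*Proof.* Take the disjoint union of all graphs on $[n]$ that have no 4-cycle. For each vertex take a segment $[0,1]$, and glue these segments at $0$ to form $U$, with the path metric. For points at heights $s,t$ on the segments of $u,v$, let $f=st$ if $uv$ is an edge, and $f=0$ otherwise.

Suppose four points are shattered. Unless they all lie on one segment, order them so that the first two lie on different segments. Consider witnesses of $(+,+,+,-)$ and $(+,+,-,+)$. A plus sign forces adjacency, and two vertices have at most one common neighbor. In either case, the witnesses therefore give proportional nonnegative vectors of values. One vector dominates the other, which contradicts the patterns.

Now fix a 4-cycle-free graph with $\Omega(n^{3/2})$ edges, for example from a projective plane. Choose a uniformly random subgraph, and let $X$ consist of the tips of its $n$ segments. An accurate output identifies the subgraph, so Fano's inequality gives mutual information $\Omega(n^{3/2})$. Comparison with the all-zero dataset bounds this information by $n\varepsilon/\rho$ in the first model and by $n\varepsilon^2/(2\rho^2)$ in the second. ∎

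## C Missing Proofs

### C.1 Proof of Lemma 6

We may publish all arrival times. The resulting transcript determines the count $k_q$ and the running time $t_q$ of each process. For any positive rates $\nu$, it has density
$$p_\nu=\prod_q\nu_q^{k_q}e^{-\nu_qt_q}$$
with respect to a measure that does not depend on $\nu$.

Suppose $\nu'_q=\nu_qe^{-y_q}$ with all $y_q\ge0$, and let $\lambda>0$. The rates $\tilde\nu=(1+\lambda)\nu-\lambda\nu'$ are positive, and
$$p_\nu^{1+\lambda}p_{\nu'}^{-\lambda}=p_{\tilde\nu}\exp\Big(\sum_qk_q\chi(y_q)\Big),\qquad \chi(y)=\lambda y-\ln(1+\lambda-\lambda e^{-y}).$$
We have $\chi(0)=\chi'(0)=0$ and, for $y\ge0$,
$$\chi''(y)=\frac{\lambda(1+\lambda)e^{-y}}{(1+\lambda-\lambda e^{-y})^2}\le\lambda(1+\lambda).$$
Since $p_{\tilde\nu}$ integrates to one, the Rényi divergence of order $1+\lambda$ is at most $\frac{1+\lambda}2\max\sum_qk_qy_q^2$. The maximum is over transcripts.

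Let $X,X'$ differ at $z$, and write $a=a(z)$, $b=b(z)$. On input $X'$, represent the shifts as $\zeta-a$ and $\zeta'-b$, where $\zeta,\zeta'$ now have means $a,b$. This change of means costs $(\|a\|^2+\|b\|^2)/(2\sigma^2)$. Given the same $(\zeta,\zeta')$ in the two executions, the logarithm of the ratio of rates is
$$y_q=g_q(X)-g_q(X')+a_i+b_j\in[0,\,2(a_i+b_j)].$$
The caps give $\frac12\sum_qk_qy_q^2\le4(P\|a\|^2+P'\|b\|^2)$. Compose these two steps and then forget $(\zeta,\zeta')$.

For revealing, the squared Euclidean sensitivity is at most $\sum(a_i+b_j)^2\le2(P\|a\|^2+P'\|b\|^2)$. ∎

### C.2 Proof of Lemma 7

Adding one element changes $\Phi$ by at most one, so $|\pi_q|\le1$. Let $S(x,y)$ contain independent $\mathrm{Poisson}(x\nu_q+y\nu_{-q})$ numbers of copies of each $q$, and put $V(x,y)=\mathbb E\,\Phi(S(x,y))$. Differentiating the Poisson probabilities gives
$$\partial_xV=\sum_q\nu_q\mathbb E[\Phi(S+\{q\})-\Phi(S)],\qquad \partial_yV=\sum_q\nu_q\mathbb E[\Phi(S+\{-q\})-\Phi(S)].$$
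A row sample is $S(1,\theta)$ and a column sample is $S(1+\theta,1-\theta)$. Integrating over $\theta$, the sum $\sum_q\nu_q\mathbb E\pi_q$ equals, respectively,
$$V(1,0)-V(1,1)\qquad\text{and}\qquad\tfrac12\big(V(2,0)-V(1,1)\big).$$
Jensen's inequality gives $V(x,0)\ge x\sup_u\sum_q\nu_q\varphi_q(u)$. The multiset $S(1,1)$ is a Poisson sample of intensity $2\nu$ whose elements receive independent uniform signs. Thus (2) gives $V(1,1)\le\gamma(2|\nu|+m)$. ∎

### C.3 Proof of Lemma 9

The coins that form the samples $S_{ik}$ and $S'_j$ are public. Hence all live sets, multipliers and oracle descriptions are functions of published information.

**Part 1.** A call during row calibration has at most $16Q|R|$ arrivals, so at most $16|C|/K$ columns are busy. Over $TI$ calls, the discarded fraction is at most $16TI/K=1/(2\ell^2)$. The argument for rows is symmetric.

**Part 2.** Put $\omega=1+Q|R|/|C|$. Let $n_i(z)$ be the number of arrivals on the pair $(i,z)$ in step 3. Moving $x_z$ changes $\psi_{is}$, uniformly on $U$, by at most $a_i(z)=2\kappa n_i(z)/N$. The caps give $n_i(z)\le16\ell$ and $\sum_in_i(z)\le32K\ell\omega$. Hence
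$$Q\|a(z)\|^2=O^*(\kappa^2M\omega/N).\tag{4}$$
In one-sided mode, take $b_j(z)=\kappa\mathbf 1[j=z]$. This gives the stated load for $h^t$.

In two-sided mode, let $n'_{ij}$ be the number of arrivals on $(i,j)$ in step 5, and take $b_j(z)=\sum_in'_{ij}a_i(z)$. The column sums of $n'$ are at most $16M$, and its row sums are at most $48KM|C|/|R|$. By Cauchy–Schwarz,
$$\|b(z)\|^2\le768KM^2\,\frac{|C|}{|R|}\,\|a(z)\|^2.$$
Here $\omega\le2Q|R|/|C|\le2NM$. Therefore (4) is $O^*(\kappa^2M^2)$, and
$$\omega\|b(z)\|^2=O^*(M^2)\,Q\|a(z)\|^2=O^*(\kappa^2M^4).$$

The quantity $\sqrt{\Lambda_Q}$ is a norm of the influence. So $H$ has load at most $\Lambda^*$, and $\ln w$ has load $O^*(\Lambda_Q(G)+\Lambda^*)$. Each of the $O(TI)$ calls, and each revealed set, has row cap $O^*(Q)$ and column cap $O^*(\omega)$. For column calibration this uses $|C|\le N|R|$. Lemma 6 and composition give the privacy cost.

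**Part 3.** Given $\delta>0$, choose $u_{ik}$ that maximizes $F_{ik}$ within $\delta$. Substituting it in the second supremum of step 3 gives
$$\psi_{is}(v)\le\delta+\frac1N\sum_ks\,f(u_{ik},v)\qquad\text{for all }v\in U,\ s=\pm1.\tag{5}$$
Letting $\delta\to0$ shows that the one-sided $h^t$ is realizable, and so is the average $H$. In two-sided mode, $h^t_{-q}=-h^t_q$ by definition.

Inequality (5) also shows that the functions $\psi_{is}$ satisfy (2). Indeed, bound the supremum of the average over $k$ by the average of the suprema. Then apply (1), using the symmetry of $f$, and let $\delta\to0$.

**Part 4.** *Calibration.* The *intensity* of a cell is the sum of its live rates before the Gaussian shifts. Couple each call of Algorithm 1 with its uncapped version. Call it *good* if all shifts have absolute value at most $\gamma/4$ and the uncapped counts satisfy the following, for each cell with threshold $y$:

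- the count is below $16y$;
- the cell is busy if its intensity is at least $3y$;
- the cell is not busy if its intensity is at most $y/3$.

In a good call, the capped and uncapped samples coincide. All thresholds are at least $\ell$, and small shifts change rates by a factor of at most $e^{1/4}$. By Gaussian and Poisson tail bounds, a call is good w.h.p. whenever every intensity is at most $6y$.

That condition holds initially, when the total intensity is at most one. A good call preserves it. Cells that were not busy had intensity below $3y$, which at most doubles. Busy rows keep their multipliers, and the other busy cells die. Further deaths only reduce intensities. So w.h.p. all calls are good, including those in steps 3 and 5.

Let $W_i$ be the live weight of row $i$ at the start of the round, and let $W=\sum_iW_i$. After a good calibration, each row with $W_i>0$ satisfies
$$\tau_iW_i\ge Q/3.\tag{6}$$
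This is immediate if the row was ever busy. Otherwise its multiplier doubled $I$ times, and $\tau_ie^{-2\gamma T}\ge n^2M\ge Q$. Column calibration gives the same inequality with $M$ in place of $Q$.

*One round.* Condition on good calibrations, and on shifts of size at most $\gamma/4$ in steps 3 and 5. Compute $\psi$ and $h^t$ from the uncapped samples. In each call the shifted weights $\tilde w$ satisfy $|\tilde w_q-w_q|\le\gamma w_q$. All sums below are over the signed pairs still live.

Apply Lemma 7 to each group of row $i$, with $\varphi_{ijs}=s\,f(\cdot,x_j)$ and $\nu=\tau_i\tilde w/(2N)$. Realizability of $G$ and (6) give
$$\sum_{j,s}\tilde w_{ijs}\,\mathbb E[G_{ijs}-\psi_{is}(x_j)]\le\gamma\Big(2(1+\gamma)W_i+\frac{2Nm}{\tau_i}\Big)\le9\gamma W_i.$$
Replacing $\tilde w$ by $w$ adds at most $2\gamma W_i$.

In two-sided mode, condition also on $\psi$. Apply Lemma 7 to each column $j$ with $\varphi_{ijs}=\psi_{is}$, which is allowed by Part 3. Bound the supremum in that lemma from below by its value at $x_j$. The same calculation, summed over columns, gives $\sum w_{ijs}\,\mathbb E[\psi_{is}(x_j)-h^t_{ijs}]\le11\gamma W$.

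In both modes, therefore, $\sum_qw_q\,\mathbb E[G_q-h^t_q]\le22\gamma W$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\sum_qw_qe^{\gamma(G_q-h^t_q)}\le(1+26\gamma^2)W.\tag{7}$$

*All rounds.* Let $Z_t$ be the live weight at the start of round $t$ if all earlier calls were good, and zero otherwise. Then $Z_{t+1}$ is either zero or the sum in (7). Thus $\mathbb EZ_{T+1}\le2n^2e^{26\gamma^2T}$. By Markov's inequality, w.h.p. all calls are good and every surviving $q$ satisfies
$$\gamma T(G_q-H_q)\le\ln Z_{T+1}\le\ln(2n^2)+\ell+26\gamma^2T\le30\gamma^2T.\qquad∎$$

### C.4 Proof of Theorem 10

**One rectangle.** Start with all of $R\times C$ live. By symmetry of $f$, assume $|R|\le|C|$. Put $B=\lceil n^{1/L}\rceil$, so that $n\le B^L\le n^2$. Let $G^0=A$, with $a_i(z)=\kappa\mathbf 1[i=z]$ and $b_j(z)=\kappa\mathbf 1[j=z]$, and let $\Delta_0=0$. Then $\Lambda_M(G^0)=O(\kappa^2M)$.

For $g=1,\dots,L$, run Algorithm 3 on $G^{g-1}$ with $N=B^g$. Use one-sided mode if $N|R|<|C|$, and two-sided mode otherwise. From its output $H$, define
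$$G^g=\max(H-\Delta_{g-1}-30\gamma,\,-1),\qquad \Delta_g=2(\Delta_{g-1}+30\gamma).$$
Finally, reveal every live pair using $G^L$.

For privacy, note that $Q|R|/|C|\le M$ whenever one-sided mode is used. Subtracting a constant and clipping do not increase influence. So in both modes $\Lambda_{B^gM}(G^g)=O^*(\kappa^2M^4)$. Multiplying the quota by $B$ multiplies the load by at most $B$. Each generation therefore costs $O^*(B\kappa^2M^4)$. Since $B^LM\ge|C|$, Lemma 6 bounds the cost of the final step by $O^*(\Lambda_{B^LM}(G^L))$.

For accuracy, suppose $A-\Delta_{g-1}\le G^{g-1}\le A$. Lemma 9 gives $H_q\ge A_q-\Delta_{g-1}-30\gamma$ w.h.p., and hence
$$H_q\le-H_{-q}\le A_q+\Delta_{g-1}+30\gamma.$$
Thus $A-\Delta_g\le G^g\le A$. By induction and (3), w.h.p. every revealed value has error at most $\Delta_L+\gamma\le60\cdot2^L\gamma$.

At most a $1/(2\ell)$ fraction of each side is discarded in total. Every pair outside the discarded rows and columns is revealed.

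**The whole matrix.** Fix $R$ and start with $C=[n]$. Process $R\times C$, replace $C$ by its discarded columns, and repeat until $C$ is empty. This takes at most $\ell$ runs, and at most $|R|/2$ rows are ever discarded. Every other row is completely revealed, since each column survives the last run that contains it. Start with $R=[n]$ and repeat this procedure on the discarded rows. At most $\ell^2$ rectangles are processed in total. ∎

### C.5 Proof of Theorem 11

For $k=0,1,\dots$, let $r_k=2^k\alpha$ and $f_k=\min(d/r_k,1)$. This similarity has sensitivity $\rho/r_k$, and $\mathrm{fat}_\gamma(f_k)\le D_\gamma$. Apply Theorem 10 to $f_k$ with error $\eta/8$ and failure probability $\beta/(k+2)^2$. For each pair, take the first $k$ whose estimate is at most $1/2$, and output $r_k$ times that estimate. The procedure stops almost surely.

Suppose all estimates are accurate. At the chosen scale $f_k<1$, so the error is at most $\eta r_k/8$. If $k=0$, this is at most $\alpha$. If $k>0$, the previous estimate shows that $d(x_i,x_j)>3r_k/16$, so the error is at most $\eta\,d(x_i,x_j)$.

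The privacy costs decay as $4^{-k}\mathrm{polylog}(k+2)$. Their sum is
$$\tilde O\big((\rho/\alpha)^2\,n^{1/L}(2^L/\eta)^{O(1)}(1+D_{c\eta/2^L})^4\big),$$
which is at most $\varepsilon^2/2$ for the stated $\alpha$. ∎

### C.6 Proofs of Lemma 12 and Theorem 13

Call $(i,j)$ a *candidate* if $ij\in E$ joins different clusters.

**One scale.** Fix $r>0$. Let $f=1$ at distances at most $r$ (*near*), let $f=-1$ at distances at least $(1+\eta)r$ (*far*), and interpolate linearly between them. Then $\kappa=2\rho/(\eta r)$ and $\mathrm{fat}_\gamma(f)\le D_{\eta\gamma/4}$. Set $\gamma=1/(240(\log_2n+2))$. We assign a candidate row to every column that has a near candidate, without making any far assignment.

A *phase* starts with a set $C$ of columns, with $R=[n]$ and $G=A$, and with the candidates in $R\times C$ live. For $g=0,1,\dots$, put $Q=2^gM$ and do the following.

1. Run Algorithm 1 on the live $q=(i,j,+)$, with rates $e^{4\ell G_q}$, row cap $Q$ and column cap 1. An arrival on $(i,j)$ assigns $i$ to $j$. A column keeps its first assignment.
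2. Remove from $R$ every row that did not reach its cap. Now $Q|R|\le|C|$. Stop if $R$ is empty.
3. Run Algorithm 3 in one-sided mode with $N=2^g$, and replace $G$ by its output. A pair revealed with nonnegative value also assigns its row to its column.

There are at most $\log_2n+1$ generations. By Lemma 9, $G$ stays realizable, and w.h.p. it stays $1/8$-accurate. By (3), w.h.p. revealed near pairs have positive values and revealed far pairs have negative values. In step 1, the shifted rate is w.h.p. at most $e^{-3\ell}$ for far pairs and at least $e^{3\ell}$ for near pairs.

So w.h.p. no far assignment occurs. Also, when a row misses its cap, every column forming a live near pair with it has been assigned. Every row is eventually removed. Hence each column with a near candidate is assigned or discarded. At most half of $C$ is discarded. Starting with $C=[n]$ and repeating on the discarded columns takes at most $\ell$ phases.

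Because $Q|R|\le|C|$ in step 3, each new oracle satisfies $Q\|a(z)\|^2+\|b(z)\|^2=O^*(\kappa^2M)$. The initial oracle satisfies the same bound, and doubling $Q$ loses only a factor of two. By Lemmas 6 and 9, the whole scale costs
$$O^*(\kappa^2M)=\tilde O\Big(\frac{\rho^2(1+D_{c\eta/\log n})}{\eta^2r^2}\Big).$$

**All scales.** Use $r_k=r_0(1+\eta)^k$ with failure probability $\beta/(k+2)^2$. Each cluster takes an edge from the first scale at which one of its vertices, as a column, receives an assignment. If its cheapest outgoing edge has weight $y$, the chosen edge has weight at most $(1+\eta)^2y+2r_0$. The costs sum to $\tilde O\big(\rho^2(1+D_{c\eta/\log n})/(\eta^3r_0^2)\big)$. Choose $r_0$ to make this at most $\varepsilon^2/2$, and replace $\eta$ by $\eta/3$. This proves Lemma 12.

**The tree.** Run Borůvka's algorithm, using Lemma 12 with privacy parameter $\varepsilon/\sqrt{\lceil\log_2n\rceil}$ and failure probability $\beta/\lceil\log_2n\rceil$. In each round, every cluster points to another through its chosen edge. Delete one pointer from each directed cycle. The remaining pointers form rooted trees, each with at least two clusters. Add their edges. There are at most $\lceil\log_2n\rceil$ rounds.

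To bound the weight, maintain a spanning tree consisting of the edges added so far and the uncharged edges of a fixed MST. Within a round, insert the edges of parents before those of their children. When the edge $e$ of a cluster $S$ is inserted, no earlier edge of that round touches $S$.

If $e$ is already in the maintained tree, charge it to itself. Otherwise it closes a cycle, which contains another edge $e'$ leaving $S$. This must be an uncharged MST edge. Remove it and charge $e$ to it. In either case $e$ weighs at most $1+\eta$ times the charged edge, plus $\tilde O(\alpha_{\rm MST})$. Each MST edge is charged once, which proves Theorem 13. ∎

### C.7 Proof of Theorem 14

Take $k$ points shattered at scale $r$ as in Definition 2. By dilation we may choose $r$ freely. All thresholds lie in $[\gamma r,r]$, and all the points lie within $r$ of a witness $u_0$ of the all-minus pattern.

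Cover $[\gamma r,r]$ by at most $1/\gamma$ intervals of length $\gamma r$, and pair up points whose thresholds lie in the same interval. This gives $h$ pairs, with $k/4\le h\le k/2$. For each $\xi\in\{\pm1\}^h$, choose a witness $u_\xi$ whose pattern is plus on the member of each pair specified by $\xi$, and minus on the other member. Then:

- the longer distance from $u_\xi$ to a pair is at least $2\gamma r$, and exceeds the shorter by at least $\gamma r$;
- the shorter distance is at most $r$, so $\|u_\xi-u_0\|\le2r$.

A *gadget* has a hub at $u_\xi$, joined to all $2h$ points. The two points of each pair are also joined by a straight path of $\lceil2/\gamma\rceil$ equal edges, each of length at most $\gamma r$. The gadget has at most $4h/\gamma\le n$ vertices.

Take $\lfloor\gamma n/(4h)\rfloor$ gadgets with independent uniform patterns. Connect their copies of one fixed shattered point by a path of zero-length edges. Pad to $n$ vertices with further copies of that point as leaves. The graph consists of bridges and $Z\ge\gamma n/8$ edge-disjoint cycles.

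A spanning tree omits one edge of each cycle. Omitting the longer hub edge is optimal, and any other choice is *wrong* and adds at least $\gamma r$. Also $\mathrm{OPT}\le3rZ$.

Choose $r$ so that $2r/\rho=\lfloor\sqrt h/(2\varepsilon)\rfloor\ge\sqrt h/(4\varepsilon)$. Fix the patterns of all gadgets but one, and compare with the dataset whose remaining hub is at $u_0$. By Lemma 16, the tree has mutual information at most $(2r/\rho)^2\varepsilon^2/2\le h/8$ with the remaining pattern.

If the expected fraction of wrong cycles in that gadget were at most $1/4$, Fano's inequality for each bit and concavity would give information at least $h(\ln2-\mathsf H(1/4))>0.13h$. Here $\mathsf H$ is the binary entropy in nats. This is a contradiction.

So the overall fraction of wrong cycles has mean above $1/4$, and it is at least $1/8$ with probability at least $1/7$. The same holds for some fixed choice of patterns. On that event, the weight exceeds $(1+\gamma/48)\mathrm{OPT}$ by at least
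$$\frac{\gamma rZ}8-\frac{\gamma rZ}{16}=\Omega\big(\gamma^2n\rho\sqrt k/\varepsilon\big).\qquad∎$$

## D Connections Between the Shattering Dimension and Concrete Spaces

**Proposition 19.** *For $1\le p<\infty$ and $0<\gamma\le1/2$, we have $D_\gamma(L_p)=O_p(\gamma^{-(p+2)^2})$. The same bound holds for $\ell_p$ in any dimension.*

*Proof.* Suppose $k+1$ points are shattered, and scale so that $r=1$. Put the last point at the origin, and use only patterns that are minus there. The witnesses $u_\xi$ then have norm at most 1, and the other points $v_1,\dots,v_k$ have norm at most 2.

Round all function values toward zero to the grid $\Gamma=\{0\}\cup\{\pm(1+\gamma/6)^j:j\in\mathbb Z\}$. Distances change by at most $\gamma/2$. Since $(t+\gamma/2)^p-(t-\gamma/2)^p\ge\gamma^p$ for $t\ge\gamma/2$, averaging over patterns gives
$$\mathbb E\sum_i\xi_i\|u_\xi-v_i\|_p^p\ge k\gamma^p/2.\tag{8}$$

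Put $J(s,t)=|s-t|^p-|s|^p-|t|^p$. For $|s|\le|t|$, the mean value theorem gives $|J(s,t)|=O_p(|s||t|^{p-1})$. Let $\theta=c_p\gamma^p$ for a small $c_p>0$. Define a symmetric matrix $\mathsf B$ on $\Gamma$ by $\mathsf B(s,t)=J(s,t)/|st|^{p/2}$ if $st\ne0$ and $\theta<|s/t|<1/\theta$, and by zero otherwise. Each row has $O(\gamma^{-1}\log(1/\theta))$ nonzero entries, each of size $O_p(\theta^{-p/2})$. Hence its operator norm is
$$\|\mathsf B\|=O_p\big(\gamma^{-1-p^2/2}\log(2/\gamma)\big).$$

Map a grid-valued function $x$ to $\hat x(\cdot)=|x(\cdot)|^{p/2}e_{x(\cdot)}$ in the Hilbert space $L_2(\ell_2(\Gamma))$, so that $\|\hat x\|^2=\|x\|_p^p$. The terms omitted from $\mathsf B$ satisfy $|J(s,t)|=O_p(\theta)(|s|^p+|t|^p)$. For small enough $c_p$, therefore,
$$\|u_\xi-v_i\|_p^p=\|u_\xi\|_p^p+\|v_i\|_p^p+\langle\hat u_\xi,\mathsf B\hat v_i\rangle\pm\gamma^p/4.$$
Substituting in (8) gives
$$k\gamma^p/4\le\mathbb E\Big|\sum_i\xi_i\Big|+\|\mathsf B\|\;\mathbb E\Big\|\sum_i\xi_i\hat v_i\Big\|\le\sqrt k\,\big(1+2^{p/2}\|\mathsf B\|\big).$$
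Solving for $k$ proves the claim. ∎

**Finite-dimensional norms.** The witnesses that are minus on one fixed point are $2\gamma r$-separated and lie in a ball of radius $r$. Comparing volumes gives $D_\gamma\le1+\dim(U)\log_2(1+1/\gamma)$. Theorem 13 thus gives error $\tilde O_\eta(\rho\sqrt{\dim U}/\varepsilon)$ per edge for every norm.

**Spaces of the second kind.** In $\ell_\infty$, the points $v_i=e_i$ and witnesses $u_\xi=-\xi/2$ show that $D_{1/2}=\infty$.

Arbitrarily small distortions of Hilbert space can also be of this kind. Take an orthonormal basis consisting of vectors $e_i$ for $i\in\mathbb N$ and $e_S$ for finite $S\subset\mathbb N$. For $1<\lambda\le2$, put
$$\|x\|=\max\Big(\|x\|_2,\ \frac{\lambda}{\sqrt2}\sup_{S,\ i\in S}|\langle x,e_S-e_i\rangle|\Big).$$
This norm is within a factor $\lambda$ of the Euclidean norm. However, $\|e_S-e_i\|$ equals $\lambda\sqrt2$ if $i\in S$ and $\sqrt2$ otherwise. So $D_\gamma=\infty$ for $\gamma=(\lambda-1)/(\lambda+1)$.
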